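# An Elementary Comparison of Convex Relaxations for MAP Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum a posteriori (MAP) estimation in a discrete random field is NP-hard, and is often approximated by a convex relaxation. Kumar, Kolmogorov and Torr showed that the standard linear programming relaxation, LP-S, dominates a large class of second order cone programming (SOCP) and quadratic programming (QP) relaxations. We give a short, self-contained proof by representing each relaxed variable as a subset of the unit interval.

We first recover that LP-S strictly dominates the equivalent relaxations SOCP-MS and QP-RL. We then show that it dominates SOCP relaxations defined (i) over trees, for arbitrary potentials; and (ii) over balanced subgraphs, when the potentials on each edge have a single sign. Case (ii) contains the original result on even cycles and allows the cycles to overlap. As in the original analysis, these relaxations have no marginalization constraints, and different subgraphs share no variable that belongs to a pair of non-neighbouring vertices.

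## 1 Introduction

Many labelling problems in Computer Vision and Machine Learning amount to minimizing the energy of a discrete random field. Every convex relaxation gives a lower bound on this minimum, so it is useful to know which bound is larger. Kumar, Kolmogorov and Torr [5] found that a linear relaxation is at least as good as many quadratic and conic ones. Our aim is a simpler proof of their result. We begin by fixing the formulations.

### 1.1 Integer Programming Formulation

The random field has $n$ vertices, each taking one of $h$ labels, and a non-empty edge set $\mathcal E$ without loops. We list each edge in both orientations. Throughout, $p=(a;i)$ and $q=(b;j)$ denote vertex-label pairs. The unary potentials $\theta^1_p$ and pairwise potentials $\theta^2_{pq}=\theta^2_{qp}$ are real numbers, with $\theta^2_{pq}=0$ for $(a,b)\notin\mathcal E$. In [5] the latter are written as $\theta^2_{ab;ij}=w(a,b)d(i,j)$, using weights $w$ and a distance function $d$.

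Let $x_p=1$ if vertex $a$ takes label $i$, let $x_p=-1$ otherwise, and let $\mathbf X=\mathbf x\mathbf x^\top$. We move freely between $(\mathbf x,\mathbf X)$ and the coordinates

$$y_p=\frac{1+x_p}{2},\qquad Y_{pq}=\frac{1+x_p+x_q+X_{pq}}{4}.\tag{1}$$

MAP estimation minimizes the energy

$$e(\mathbf y,\mathbf Y)=\sum_p\theta^1_py_p+\sum_{p,q}\theta^2_{pq}Y_{pq}\tag{2}$$

over such points, subject to the *uniqueness constraints*

$$\sum_i y_{a;i}=1\quad\text{for every vertex }a.\tag{3}$$

All the relaxations below retain (3), and $\mathbf X$ and $\mathbf Y$ are always symmetric.

### 1.2 Linear Programming Relaxation

The relaxation LP-S goes back to Schlesinger [13] (see [5] for its history). It minimizes (2) subject to (3), $\mathbf y\ge0$ and, for every $(a,b)\in\mathcal E$,

$$Y_{ab;ij}\ge0,\qquad \sum_jY_{ab;ij}=y_{a;i},\qquad \sum_iY_{ab;ij}=y_{b;j}.\tag{4}$$

The equalities are the *marginalization constraints*. Thus each edge carries a non-negative $h\times h$ table of total mass 1, whose row and column sums are given by $\mathbf y$.

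### 1.3 Quadratic Programming Relaxation

The relaxation QP-RL of Ravikumar and Lafferty [12] minimizes

$$\sum_p\theta^1_py_p+\sum_{p,q}\theta^2_{pq}y_py_q-\sum_{p,q}|\theta^2_{pq}|\,y_p(1-y_p)\tag{5}$$

subject to (3) and $\mathbf y\ge0$.

### 1.4 Second Order Cone Programming Relaxations

Following [4, 5], an *SOCP relaxation* minimizes (2) subject to (3), the conditions

$$x_p\in[-1,1],\qquad X_{pq}\in[-1,1],\qquad X_{pp}=1,\tag{6}$$

and a family of second order cone (SOC) constraints

$$\|\mathbf U^\top\mathbf x\|^2\le\mathbf C\bullet\mathbf X,\qquad\mathbf C=\mathbf U\mathbf U^\top.\tag{7}$$

Here $\bullet$ is the Frobenius inner product. The constraints (4) are not imposed. The relaxation SOCP-MS [6, 11] is the case in which the SOC constraints are

$$(x_p+x_q)^2\le2+2X_{pq},\qquad(x_p-x_q)^2\le2-2X_{pq},\tag{8}$$

for all edges $(a,b)$ and labels $i,j$.

## 2 Comparing Relaxations

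We use the terminology of [5]. Relaxation A *dominates* relaxation B if its optimal value is at least that of B on every instance considered. The domination is *strict* if the values differ on some instance. The relaxations are *equivalent* if the values always agree. In particular, whatever dominates an SOCP relaxation also dominates every QP relaxation equivalent to it.

### 2.1 Our Results

We prove that LP-S strictly dominates SOCP-MS (section 3) and that SOCP-MS is equivalent to QP-RL (section 4). Section 5 treats trees and cycles, under the assumption on non-neighbouring vertices made in [5]. Our Theorems 1, 2, 3 and 4 give, respectively, Theorems 1, 2, 4 and 5 of [5]. Section 6 shows that neither this assumption nor the balance condition of Theorem 4 can be omitted.

**Earlier proofs.** The proof for trees and cycles in [5] combines the constraints with multipliers and eliminates the variables of non-neighbouring pairs. It then compares two infima, using the quantities $\sqrt{|x_p|(1-|x_p|)}$, four scalar inequalities and two lemmas on semidefinite matrices. General distance functions need a further reparameterization, whose details are omitted.

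As [5] points out, the result for trees also follows from the moment constraints of Wainwright and Jordan [14]. Recently, Watanabe et al. [15] proved an analogue for scalar box-constrained variables by semidefinite matrix completion. Both arguments show that the LP solution is itself feasible for the conic relaxation. This is false on even cycles (see Example 1), so neither argument gives the whole result.

Our proof derives all SOC constraints from the non-negativity of a variance. For cycles, it replaces the LP solution by an explicit point of no greater energy, obtained by pushing intervals to the left or right end of $[0,1)$. The same formula covers trees with $d\ge0$, which is the case that [5] works out in detail. It needs no multipliers, junction tree theorem or matrix completion theorem. For trees with potentials of both signs on one edge, our argument is an elementary form of the moment argument, and we claim no new idea for that case.

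**Sources of the ideas.** Representing fractional points by sets is the method of Zuckerberg [16], in the form given by Gupte et al. [2]. Nested intervals are the threshold construction behind the Lovász extension [7]. Balance is due to Harary [3], and our division into left and right vertices corresponds to the sign vector $\mathbf m$ of [5]. The same condition determines when the McCormick relaxation gives the convex envelope of a bilinear function [10] (see also [1, 8]). Our contribution is to combine these ideas into a direct proof. No theorem from these works is used.

## 3 LP-S vs. SOCP-MS

A *layout* assigns to each $p$ a set $S_p\subseteq[0,1)$ that is a finite union of intervals. We write $|S|$ for the total length of $S$. The following two lemmas are used again in section 5.

**Lemma 3.1:** For any layout, the point $y_p=|S_p|$, $Y_{pq}=|S_p\cap S_q|$ satisfies (6) and every constraint of the form (7).

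**Proof:** Let $\chi_p$ be the function on $[0,1)$ that equals $1$ on $S_p$ and $-1$ elsewhere. Then $(1+\chi_p)/2$ is the indicator of $S_p$, so (1) gives $x_p=\int\chi_p$ and $X_{pq}=\int\chi_p\chi_q$. Hence (6) holds, and

$$\mathbf C\bullet\mathbf X-\|\mathbf U^\top\mathbf x\|^2=\int_0^1\|\mathbf U^\top(\boldsymbol\chi(u)-\mathbf x)\|^2\,du\ \ge\ 0.\qquad\blacksquare$$

**Lemma 3.2:** Let $(\mathbf y,\mathbf Y)$ be feasible for LP-S and let $(a,b)\in\mathcal E$. Suppose that the sets $S_{a;i}$ partition $[0,1)$ and have lengths $y_{a;i}$. Then there is a partition into sets $S_{b;j}$ of lengths $y_{b;j}$ such that $|S_{a;i}\cap S_{b;j}|=Y_{ab;ij}$.

**Proof:** By the row sums in (4), each $S_{a;i}$ can be cut into $h$ pieces of lengths $Y_{ab;ij}$. Let $S_{b;j}$ be the union of the $j$-th pieces. By the column sums, its length is $y_{b;j}$. ∎

**Theorem 1:** LP-S strictly dominates SOCP-MS.

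**Proof:** Take a feasible point of LP-S and an edge $(a,b)$. Divide $[0,1)$ into intervals $S_{a;i}$ of lengths $y_{a;i}$, obtain the sets $S_{b;j}$ from Lemma 3.2, and leave all other sets empty. By Lemma 3.1, the variables of this edge satisfy (6) and (8). This holds for every edge, and the two relaxations have the same objective, which proves domination.

For strictness, take a single edge with $h=2$, zero unary potentials and all pairwise potentials equal to 1. Every feasible point of LP-S has energy 2, one unit for each orientation. The point $\mathbf x=0$, $X_{ab;ij}=-1$ is feasible for SOCP-MS and has energy 0. ∎

## 4 QP-RL vs. SOCP-MS

**Theorem 2:** QP-RL is equivalent to SOCP-MS, and is therefore strictly dominated by LP-S.

**Proof:** Fix $\mathbf y\ge0$ satisfying (3), and put $s_p=y_p(1-y_p)$. By (1), we have $1-x_p^2=4s_p$ and $X_{pq}-x_px_q=4(Y_{pq}-y_py_q)$. The two constraints (8), which already imply $|X_{pq}|\le1$, therefore say exactly that

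$$|Y_{pq}-y_py_q|\le\tfrac12(s_p+s_q).$$

Each variable $Y_{pq}=Y_{qp}$ can be optimized separately, and the least value of $\theta^2_{pq}Y_{pq}$ is

$$\theta^2_{pq}y_py_q-\tfrac12|\theta^2_{pq}|(s_p+s_q).$$

Summing over $p,q$, using the symmetry of $\theta^2$ and adding the unary terms gives (5). ∎

## 5 QP and SOCP Relaxations over Trees and Cycles

### 5.1 Notation

We call $X_{pq}$ (or $Y_{pq}$) a *vertex entry* if $a=b$, an *edge entry* if $(a,b)\in\mathcal E$, and an *auxiliary entry* otherwise. Of these, only the edge entries affect the energy.

Let $E_1,\dots,E_r\subseteq\mathcal E$, each viewed as an undirected graph on all $n$ vertices. These graphs may overlap. An SOCP relaxation is *defined over* $E_1,\dots,E_r$ if its SOC constraints are divided into $r$ groups such that every matrix $\mathbf C$ of group $t$ satisfies

$$C_{ab;ij}=0\quad\text{whenever }(a,b)\in\mathcal E\setminus E_t.$$

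There is no restriction on the number or rank of these matrices. By adding single edges with empty groups, we may suppose that the $E_t$ cover $\mathcal E$.

**Assumption 1:** No auxiliary entry has a non-zero coefficient in two different groups.

This is assumed in [5] in the proof of its Theorem 4, just before equation (129), and is inherited by its Theorem 5. It holds automatically if there is one group, or if no auxiliary entries are used. One may instead give each group its own copies of the auxiliary entries, and the proofs below are unchanged.

**Lemma 5.1:** Suppose that Assumption 1 holds and $\mathbf y$ satisfies (3). Let values $Y'_{pq}$ be prescribed for the vertex and edge entries. Suppose that each group $t$ has a layout with $|S_p|=y_p$ for all $p$, and with $|S_p\cap S_q|=Y'_{pq}$ whenever $a=b$ or $(a,b)\in E_t$. Then $(\mathbf y,\mathbf Y')$ extends to a feasible point of the relaxation.

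**Proof:** For an auxiliary entry used by a group, set $Y'_{pq}=|S_p\cap S_q|$ in the layout of that group. For an unused one, take any of the layouts. Every entry now comes from a layout, and all the variables of any one constraint come from the same layout. Apply Lemma 3.1. ∎

### 5.2 Relaxations over Trees

**Theorem 3:** Under Assumption 1, and for arbitrary potentials, LP-S dominates every SOCP relaxation defined over trees or forests. In fact, every feasible point of LP-S extends to a feasible point of that relaxation.

**Proof:** Let $(\mathbf y,\mathbf Y)$ be feasible for LP-S, and root each component of $E_t$. At a root $a$, divide $[0,1)$ into intervals of lengths $y_{a;i}$. Then apply Lemma 3.2 from each parent to each child. The resulting layout reproduces $\mathbf Y$ on the edges of $E_t$. Its vertex entries are $y_{a;i}$ for $i=j$ and $0$ for $i\ne j$, whatever the value of $t$. Lemma 5.1 completes the proof. ∎

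### 5.3 Relaxations over Cycles

Suppose now that every edge is either *positive*, meaning that all its potentials are $\ge0$, or *negative*, meaning that all are $\le0$. An edge with zero potentials may be given either sign. When $d\ge0$, we can use the sign of $w(a,b)$.

A subgraph is *balanced* if the vertices can be divided into *left* and *right* so that its positive edges join opposite sides and its negative edges stay on one side. The following are balanced:

- An even cycle of positive edges: alternate the sides.
- A cycle of negative edges, of any length: put every vertex on the left.
- Any forest: choose the sides outwards from the roots.

The next theorem therefore contains Theorem 5 of [5], which concerns $d\ge0$ and non-overlapping even cycles with weights of one sign. The SOCP-MS constraints may be included as further groups, one for each edge.

**Theorem 4:** Suppose that every edge is positive or negative. Under Assumption 1, LP-S dominates every SOCP relaxation defined over balanced subgraphs.

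**Proof:** Let $(\mathbf y,\mathbf Y)$ be optimal for LP-S. On every edge we have the Fréchet, or McCormick [9], bounds

$$\max(0,\,y_p+y_q-1)\ \le\ Y_{pq}\ \le\ \min(y_p,y_q).\tag{9}$$

Indeed, an entry of the table (4) is non-negative and is at most its row sum and its column sum. The union of its row and column has mass $y_p+y_q-Y_{pq}\le1$. Now define

$$Y'_{pq}=\begin{cases}\max(0,\,y_p+y_q-1)&\text{if $(a,b)$ is a positive edge,}\\ \min(y_p,y_q)&\text{if $(a,b)$ is a negative edge, or $a=b$.}\end{cases}$$

By (9), $\theta^2_{pq}Y'_{pq}\le\theta^2_{pq}Y_{pq}$ on every edge, so $e(\mathbf y,\mathbf Y')\le e(\mathbf y,\mathbf Y)$. For group $t$, take a left-right division for $E_t$ and set

$$S_p=\begin{cases}[0,\,y_p)&\text{if $a$ is on the left,}\\ [1-y_p,\,1)&\text{if $a$ is on the right.}\end{cases}\tag{10}$$

Two intervals at the same end overlap in length $\min(y_p,y_q)$. Two at opposite ends overlap in length $\max(0,y_p+y_q-1)$. This layout therefore reproduces $\mathbf Y'$ on the vertex entries and on $E_t$. By Lemma 5.1, $(\mathbf y,\mathbf Y')$ extends to a feasible point, whose energy is at most the optimal value of LP-S. ∎

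The intervals (10) of a single vertex may overlap, so they need not describe a random labelling. This is allowed because (3) only requires their lengths to sum to 1.

If the whole graph is balanced, as for a 4-connected grid with non-negative pairwise potentials, a single layout satisfies all constraints (7) at once. For such instances, LP-S dominates even the semidefinite relaxation given by (3), (6) and $\mathbf X\succeq\mathbf x\mathbf x^\top$.

## 6 Some SOC Constraints That Are Not Dominated

Two examples explain the hypotheses of section 5. In both, $h=2$, the unary potentials vanish, $w(a,b)=\pm1$, and $d(i,j)$ is 1 for $i=j$ and 0 otherwise. Since (3) gives $x_{a;0}+x_{a;1}=0$, the energy is

$$\frac14\sum_{(a,b)\in\mathcal E}w(a,b)\,(2+X_{ab;00}+X_{ab;11}).$$

Over the ranges (6), this is least exactly when

$$X_{ab;00}=X_{ab;11}=-w(a,b)\quad\text{on every edge.}\tag{11}$$

LP-S attains (11) at $y_p=1/2$, with $Y_{ab;ii}=(1-w(a,b))/4$ and $Y_{ab;ij}=(1+w(a,b))/4$ for $i\ne j$. By compactness, any SOCP relaxation that excludes (11) has a strictly larger optimal value than LP-S. Below we write $x_a$ for $x_{a;0}$ and $X_{ab}$ for $X_{ab;00}$.

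**Example 1 (Assumption 1 cannot be omitted):** Take the cycle $1,2,3,4$, with $w(4,1)=-1$ and the other weights equal to $1$. The constraints

$$(x_1+x_2+x_3)^2\le3+2(X_{12}+X_{23}+X_{13}),$$
$$(x_3+x_4-x_1)^2\le3+2(X_{34}-X_{41}-X_{13})$$

are each defined over a path, but they share the auxiliary entry $X_{13}$. Under (11), the first requires $X_{13}\ge1/2$ and the second requires $X_{13}\le-1/2$. So Theorems 3 and 4 both fail without Assumption 1.

Regarded as a single group, these constraints also show that a feasible point of LP-S need not extend to a feasible point of a relaxation over one even cycle. This is why the proof of Theorem 4 changes $\mathbf Y$.

**Example 2 (balance cannot be omitted):** Take a triangle with $w(1,2)=1$ and $w(2,3)=w(3,1)=-1$, and the single constraint

$$(x_1+x_2-x_3)^2\le3+2(X_{12}-X_{23}-X_{31}).$$

Under (11) its right-hand side is $-3$, so this relaxation is not dominated. A remark after Theorem 5 of [5] extends that theorem to odd cycles with exactly one positive weight. The example shows that this extension fails when $d$ is only required to be non-negative. The other cycles in that remark, namely all-negative cycles and odd cycles with exactly one negative weight, are balanced and are covered by Theorem 4.

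## 7 Discussion

The domination results of [5] have a common explanation: the lengths and overlaps of subsets of $[0,1)$ satisfy every SOC constraint. On a tree, the sets can be cut to reproduce the LP solution. On a balanced subgraph, they can be pushed to the ends of the interval without raising the energy. The SOC constraints enter only through Lemma 3.1. Hence Theorems 3 and 4, under the same hypotheses, remain true if each group also contains other convex constraints on its variables that hold at all points $(\mathbf x,\mathbf x\mathbf x^\top)$ with $\mathbf x\in\{-1,1\}^{nh}$.
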